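# On the communication cost of matching centralized LMS: a log-squared threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks of LMS filters often save communication by transmitting only a few of the $L$ entries of each vector. We ask how much communication is needed to keep the worst-case performance of centralized LMS. The $N$ nodes form a connected network, share a random seed, and may relay messages within an iteration. The regressors are bounded and independent of the seed, but otherwise arbitrary. We first introduce a linear algorithm that sends $O(N\log^2L)$ entries per link and iteration. It satisfies the $H^\infty$ bound of centralized LMS in expectation, over any fixed proper fraction of the centralized step-size range. We then quantize its messages, and prove a lower bound for all protocols. Together, these results give a threshold for a fixed network, noiseless normalized data, and horizons between $\sqrt L$ and $2^L$. As $L\to\infty$, the minimax cumulative error tends to the centralized value if and only if the number of bits per link and iteration grows faster than $\log^2L$. With $o(\log^2L)$ bits, it tends to the non-cooperative value.

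## I. Introduction

The nodes of an adaptive network estimate a common parameter vector from streaming data, and exchange messages so that each can benefit from the data of the others [1]. Diffusion LMS sends vectors of length $L$ over every link at every iteration, which is expensive for long filters. Existing remedies activate fewer links [2], send a subset of the entries [3], or send low-dimensional projections [4]. Harrane, Flamary and Richard [5] compress both the estimates and the shared gradients, with the aim of cutting the traffic at no loss of performance. Later work analyzes compressed strategies in steady state [6] and under parameter drift [7]. These analyses concern particular algorithms under statistical models for the regressors. They do not say how few transmissions can achieve the aim of [5].

For arbitrary data, known guarantees degrade polynomially with the compression ratio. With $B$-bit messages, the regret bound in [8] carries a factor of order $\sqrt{1+L/B}$. With $M$ transmitted entries, the bound in [9] carries a factor $\sqrt{L/M}$, which is optimal for general convex losses in the model of that paper. The closest positive result is due to Acharya, De Sa, Foster and Sridharan [10], who learn linear models with communication polylogarithmic in $L$. Their samples are i.i.d., their machines act one after another, and only a final model is required. In an adaptive network, every node must predict well at every iteration.

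In this paper, we show that the critical rate for worst-case LMS learning is $\log^2L$ bits per iteration, in the model of Section II. Section III gives an algorithm that retains the $H^\infty$ guarantee of centralized LMS [11], [12] with $O(N\log^2L)$ entries per link. It escapes the polynomial loss above because the error depends on the filter only through its inner product with a regressor, and that regressor is independent of the compression. Section IV shows that $o(\log^2L)$ bits bring asymptotically no worst-case benefit to a fixed network, whatever the protocol. The longer proofs are in the Appendix.

Several tools are borrowed. Dyadic decompositions of running sums come from private counting [13], [14], sign sketches from [15], and norm-scaled random rounding from [16]. Sums of online learners restarted on dyadic intervals appear in [17]. We use such a sum for a different purpose: it creates negative terms in the energy relation that cancel the sketching noise. The lower bound uses the van Trees argument [18] and a bound on conditional means as in [19]. It is related to the correlation estimation problem of [20]. It also extends a causal kernel to the future in order to reduce its norm, an idea that goes back to [21], [22].

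*Notation:* Vectors are columns, and $\mathbf 1$ is the all-one vector. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. Logarithms are in base 2, except for $\ln$. The letters $c$ and $C$ without subscripts denote positive universal constants. Throughout, $N,L\ge2$.

## II. Centralized LMS and communication-limited networks

### A. Centralized LMS

At iteration $i=0,\dots,T-1$, node $k$ receives a regressor $u_{k,i}\in\mathbb R^L$, makes a prediction $\hat d_k(i)$, and then observes

$$d_k(i)=u_{k,i}^\top w^o+v_k(i). \tag{1}$$

Let $U_i$ be the $N\times L$ matrix with rows $u_{k,i}^\top$. For a node that uses a filter $w_{k,i}$, the a priori error and the residual are

$$e_k(i)=u_{k,i}^\top(w^o-w_{k,i}),\qquad r_k(i)=e_k(i)+v_k(i).$$

We collect these quantities in vectors $e_i,r_i,v_i\in\mathbb R^N$. They satisfy

$$2r_i^\top e_i=\|r_i\|^2+\|e_i\|^2-\|v_i\|^2. \tag{2}$$

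Centralized LMS uses one filter, $w_{i+1}=w_i+\mu U_i^\top r_i$, with $w_0=0$. Suppose that $\|U_i\|^2\le\lambda$ and $\mu\lambda\le1$. Expanding $\|w^o-w_{i+1}\|^2$ and using (2) gives the classical bound [11]

$$\sum_i\|e_i\|^2\le\mu^{-1}\|w^o\|^2+\sum_i\|v_i\|^2. \tag{3}$$

If the nodes run LMS separately, each must learn $w^o$ alone, and the first term on the right is multiplied by $N$.

### B. Communication model

The network is connected. Each iteration ends with a communication phase in which at most $B$ bits cross each link in each direction, on a fixed schedule. Messages may be relayed during this phase, as in incremental strategies [23]. A *protocol* lets every message and prediction be an arbitrary measurable function of what the node has seen so far and of a shared random seed.

We call data *normalized* if they are noiseless, $\|w^o\|\le1$, and $\|U_i\|\le1$ for all $i$. The minimax cumulative error is

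$$J(B)=\inf_{\text{protocols}}\ \sup_{\text{normalized data}}\ \mathbb E\sum_{i<T}\sum_{k=1}^N\big(d_k(i)-\hat d_k(i)\big)^2, \tag{4}$$

where the data are fixed before the seed is drawn. The choice $w^o=\pm u_{1,0}$ with $\|u_{1,0}\|=1$ shows that $J(B)\ge1$. By (3), centralized LMS attains the value $1$, and non-cooperative LMS guarantees $N$. Hence $1\le J(B)\le N$.

### C. Worst-case behavior of partial sharing

Let $w^o=\mathbf 1/\sqrt L$ and $T\ge N$. Give node $k$ the regressor $w^o$ at iteration $k-1$, and zero regressors otherwise. Run the algorithm of [3] or [5] from zero, with bounded step-sizes and $M$ entries per link, direction and iteration.

When its turn comes, a node has a filter with at most $N^2M$ nonzero entries, and the norm of this filter is bounded independently of $L$. For fixed $N$, its prediction is therefore $O(\sqrt{M/L})$. If $M=o(L)$, the cumulative error tends to $N$. These algorithms thus need a constant fraction of the entries to obtain any worst-case gain.

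## III. Dyadically compressed LMS

Our algorithm transmits sketches of gradient sums at all time scales, and gives slightly more weight to recent gradients. Its parameters are $\mu>0$, $\varepsilon\in(0,1]$, and integers $p\ge1$ and $h\ge\log L$.

A *block of level* $j\in\{0,\dots,h\}$ is a set of iterations $b=\{m2^j,\dots,(m+1)2^j-1\}$. We write $\ell(b)$ for its last element, and define

$$g_{k,i}=\mu\,u_{k,i}\,r_k(i),\quad g_i=\sum_kg_{k,i},\quad G_{k,b}=\sum_{i\in b}g_{k,i},\quad G_b=\sum_kG_{k,b}.$$

For a block of level $j<h$, the seed provides a fresh $p2^j\times L$ matrix $S_b$ of independent uniform signs. The network computes $S_bG_b=\sum_kS_bG_{k,b}$ during iterations $\ell(b),\dots,\ell(b)+2^j-1$, one packet of $p$ entries at a time. Each packet is summed up a spanning tree and sent back down. All nodes then know

$$\widehat G_b=\frac1{p2^j}S_b^\top S_bG_b. \tag{5}$$

For a block of level $h$, the same period suffices to sum all $L$ entries, so that $\widehat G_b=G_b$. Each link carries at most

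$$M=(h+1)p$$

entries per iteration in each direction.

A block of level $j$ is *available* at iteration $i$ if $i\ge\ell(b)+2^j$. Let $\mathcal P_i$ be the set of maximal available blocks. Every singleton $\{s\}$ with $s<i$ is available, so $\mathcal P_i$ is a partition of $\{0,\dots,i-1\}$. For $s<i$, put

$$\alpha(s,i)=\frac\varepsilon h\,\#\{j<h:\ s\text{ and }i\text{ lie in the same block of level }j\}\le\varepsilon .$$

A block that contains $i$ and meets $b\in\mathcal P_i$ must contain $b$. Thus $\alpha(s,i)$ takes a single value $\alpha(b,i)$ for $s\in b$. Node $k$ uses the filter

$$w_{k,i}=\sum_{b\in\mathcal P_i}\big(1+\alpha(b,i)\big)\widehat G_b+\sum_{s<i}\alpha(s,i)\,g_{k,s}. \tag{6}$$

> **Algorithm 1: Iteration $i$ at node $k$**
> 1. Form $w_{k,i}$ by (6) and predict $u_{k,i}^\top w_{k,i}$.
> 2. Observe $d_k(i)$, and compute $r_k(i)$ and $g_{k,i}$.
> 3. For each level, take part in summing the next packet of the most recently completed block.

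The weights $\alpha$ address the following difficulty. The noise in (5) is proportional to $\|G_b\|$, and plain LMS can move far while making little error. Suppose that its weight error is projected $n^2$ times, each time on a line turned by an angle $1/n$. The squared errors sum to $O(1)$, but the squared displacements over blocks of length $n$ sum to order $n$. The weights $\alpha$ bring these displacements into the energy relation. The last term of (6) does the same for each node's own contribution, which is needed for quantization.

We make two assumptions.

**Assumption 1.** For all $i$, $\|U_i\|^2\le\lambda$ and $\|U_i\|_F^2\le\tau$. One can always take $\tau\le N\lambda$.

**Assumption 2.** The regressors and $w^o$ are fixed in advance, and the noise is independent of the seed.

### A. Energy relation

Let $\mathcal H_b$ be generated by the data and by the random choices for all blocks that end before $\ell(b)$. The vectors $G_{k,b}$ are $\mathcal H_b$-measurable. Set

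$$V_b=\|G_b\|^2+\sum_k\|G_{k,b}\|^2.$$

The analysis uses only two properties of the compression. For every block $b$ of level $j$ and every fixed $u$,

$$\mathbb E[\widehat G_b\mid\mathcal H_b]=G_b,\qquad 
\mathbb E\big[(u^\top(\widehat G_b-G_b))^2\mid\mathcal H_b\big]\le\|u\|^2\Big(\frac{\kappa V_b}{p2^j}1_{\{j<h\}}+\delta^2\Big). \tag{7}$$

A vector $s$ of independent uniform signs satisfies

$$\mathbb E[(s^\top u)^2(s^\top x)^2]\le\|u\|^2\|x\|^2+2(u^\top x)^2. \tag{8}$$

Hence (7) holds for Algorithm 1 with $\kappa=2$ and $\delta=0$. The compression noise in (6) is the same at all nodes:

$$\xi_i=\sum_{b\in\mathcal P_i}\big(1+\alpha(b,i)\big)(\widehat G_b-G_b).$$

**Lemma 1.** *Suppose that Assumptions 1 and 2 and (7) hold. Allow $r_k(i)$ to be any square-integrable function of the data and of $w_{k,i}$. Let $K\ge8\kappa\tau h/(\varepsilon p)$ and $W=\|w^o\|^2+4\tau T^2\delta^2/K$. Then*

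$$\mathbb E\sum_i\Big[2\mu\,r_i^\top(e_i+U_i\xi_i)+\frac{\|U_i\xi_i\|^2}K\Big]\le W+\mathbb E\sum_i\Big[(1+\varepsilon)\|g_i\|^2+\varepsilon\sum_k\|g_{k,i}\|^2\Big]. \tag{9}$$

*Consequently, with $\Lambda=(1+2\varepsilon)\lambda+K$,*

$$2\,\mathbb E\sum_ir_i^\top e_i\le\mu^{-1}W+\mu\Lambda\,\mathbb E\sum_i\|r_i\|^2. \tag{10}$$

*Proof.* Without the compression noise, the filter is

$$x_{k,i}=w_{k,i}-\xi_i=\sum_{s<i}g_s+\sum_{s<i}\alpha(s,i)(g_s+g_{k,s}).$$

For any vectors $a_i$ and any interval $I$,

$$2\sum_{s,i\in I,\ s<i}a_i^\top a_s=\Big\|\sum_{i\in I}a_i\Big\|^2-\sum_{i\in I}\|a_i\|^2.$$

Apply this to $(g_i)$ on the whole horizon. Apply it also to $(g_i)$ and to each $(g_{k,i})$ on every block of level below $h$, truncated at $T$. Let $G=\sum_ig_i$, and let $\mathcal V$ be the sum of $V_b$ over these truncated blocks. We obtain

$$2\sum_{i,k}g_{k,i}^\top(w^o-x_{k,i})+\frac\varepsilon h\mathcal V=2G^\top w^o-\|G\|^2+\sum_i\Big[(1+\varepsilon)\|g_i\|^2+\varepsilon\sum_k\|g_{k,i}\|^2\Big]. \tag{11}$$

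The first term on the left equals $2\mu\sum_ir_i^\top(e_i+U_i\xi_i)$. On the right, $2G^\top w^o-\|G\|^2\le\|w^o\|^2$.

We now compare the compression noise with $\mathcal V$. Distinct blocks of $\mathcal P_i$ end at different times, so their errors are uncorrelated by (7). A block of level $j<h$ belongs to $\mathcal P_i$ only while it is available and its parent is not. This requires $\ell(b)+2^j\le i<\ell(b)+3\cdot2^j$, which leaves at most $2^{j+1}$ values of $i$. Since $1+\alpha\le2$ and $|\mathcal P_i|\le T$,

$$\mathbb E\sum_i\|U_i\xi_i\|^2\le\frac{8\kappa\tau}p\,\mathbb E\mathcal V+4\tau T^2\delta^2.$$

Dividing by $K$ and using (11) gives (9).

Both $\|g_i\|^2$ and $\sum_k\|g_{k,i}\|^2$ are at most $\mu^2\lambda\|r_i\|^2$. Moreover, for every vector $a$,

$$2\mu\,a^\top U_i\xi_i+K^{-1}\|U_i\xi_i\|^2\ge-\mu^2K\|a\|^2. \tag{12}$$

Taking $a=r_i$ gives (10). ∎

### B. Mean-square error analysis

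**Theorem 1.** *Under Assumptions 1 and 2, run Algorithm 1 with $h=\lceil\log L\rceil$ and $M=(h+1)p$ entries per link, direction and iteration. Put*

$$\Lambda=(1+2\varepsilon)\lambda+\frac{16\,\tau\,h(h+1)}{\varepsilon M}.$$

*The following bounds hold for every horizon.*

*(a) If $\mu\Lambda\le1$, then for every noise sequence,*

$$\mathbb E\sum_i\|e_i\|^2\le\mu^{-1}\|w^o\|^2+\sum_i\|v_i\|^2.$$

*(b) If the $v_k(i)$ are independent with mean zero and variances $\sigma_{v,k}^2$, and $\mu\Lambda<2$, then*

$$(2-\mu\Lambda)\,\mathbb E\sum_i\|e_i\|^2\le\mu^{-1}\|w^o\|^2+(1+2\varepsilon)\,\mu\sum_{i,k}\sigma_{v,k}^2\|u_{k,i}\|^2.$$

*Proof.* Use Lemma 1 with $\kappa=2$, $\delta=0$ and $K=16\tau h/(\varepsilon p)$. Part (a) follows from (10) and (2).

For (b), the noise $v_i$ is independent of $(e_i,\xi_i)$, so we may replace $r_i$ by $e_i$ on the left of (9). Both $\mathbb E\|g_i\|^2$ and $\mathbb E\sum_k\|g_{k,i}\|^2$ are at most

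$$\mu^2\lambda\,\mathbb E\|e_i\|^2+\mu^2\sum_k\sigma_{v,k}^2\|u_{k,i}\|^2.$$

Applying (12) with $a=e_i$ completes the proof. ∎

Part (a) is the centralized bound (3) with the same constants. Compression affects only the step-size range. If $\tau\le N\lambda$ and $M\ge16Nh(h+1)/\varepsilon^2$, this range shrinks by a factor of at most $1+3\varepsilon$. Similarly, (b) becomes the corresponding centralized bound on setting $\varepsilon=0$ and $\Lambda=\lambda$.

*Entry selection.* The sketches may be replaced by random entry selection, as in [5]. Let each row of $S_b$ be $\sqrt L$ times an independent, uniformly chosen coordinate vector. The variance in (7) is then at most $L\|u\|_\infty^2\|G_b\|^2/(p2^j)$. Theorem 1 therefore holds with any $\tau\ge\max_iL\sum_k\|u_{k,i}\|_\infty^2$.

*One hop per iteration.* Theorem 1 has a version without relaying inside an iteration. Let the tree have depth $D$. Group the iterations into frames of length $4D$, and treat each frame as one iteration with $4D$ samples per node. Run separate copies of the algorithm on even and odd frames. While a copy is idle, pipelining lets it sum $2DM$ entries. The proof is unchanged, with $\lambda$ now bounding the squared norm of the stacked regressors of a frame. The second term of $\Lambda$ and the term $\mu^{-1}\|w^o\|^2$ are doubled.

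*Other losses.* Consider convex 1-Lipschitz losses of the predictions, fixed in advance, and let $-r_k(i)$ be a subgradient. With $\mu=(\Lambda NT)^{-1/2}$, inequality (10) bounds the expected total regret against any $\|w^o\|\le1$ by $\sqrt{\Lambda NT}$.

### C. Finite-rate implementation

Real-valued messages are not essential. The Appendix shows that $O(\log N)$ bits per entry suffice, which gives the following bound.

**Theorem 2.** *For every connected network with $N\le L$, every $T\le2^L$ and every $B\ge1$,*

$$J(B)\le\Big(1+C\sqrt{\frac{N\log N\,\log^2L}{B}}\Big)^2+\frac1L .$$

## IV. Lower bound and threshold

In Algorithm 1, one logarithm counts the time scales. The other appears because the noises of all scales add up in each prediction. The next result, proved in the Appendix, shows that neither can be removed.

**Theorem 3.** *Fix $N$ and $\varepsilon\in(0,1)$, and let $T\ge\sqrt L$. Consider any protocol in which node $k$ receives at most $R_k$ bits per iteration, for $k=2,\dots,N$. Its worst-case expected cumulative error on normalized data is at least*

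$$1+\sum_{k=2}^N\frac{(1-\varepsilon)^3}{1+CR_k/(\varepsilon^2\log^2L)}-o(1).$$

*The term $o(1)$ tends to zero as $L\to\infty$, uniformly in $T$, the $R_k$ and the protocol.*

In the proof, node 1 sees a new direction at every iteration. The regressors of the other nodes hide random combinations of these directions, taken over order $\log L$ time scales. The past data of such a node reveal nothing about its next reference signal. Each bit it receives adds only $O(1/\log^2L)$ to the relevant Fisher information, summed over time.

**Corollary.** *Fix a connected network. Let $L\to\infty$ with $\sqrt L\le T\le2^L$, and let $B$ depend on $L$.*

1. *$J(B)\to1$ if and only if $B/\log^2L\to\infty$.*
2. *If $B/\log^2L\to0$, then $J(B)\to N$.*
3. *If $B/\log^2L\to\beta\in(0,\infty)$ and all degrees are at most $\Delta$, then*

$$c\Big(1+\frac N{1+\Delta\beta}\Big)\le\liminf J(B)\le\limsup J(B)\le C\Big(1+\frac{N\log N}\beta\Big).$$

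*Proof.* Theorem 2 gives sufficiency in 1 and the upper bound in 3. Node $k$ receives at most $\deg(k)B$ bits per iteration. Theorem 3 with $\varepsilon=1/2$ then gives the lower bound in 3. It also keeps $J(B)$ away from $1$ along any subsequence on which $B/\log^2L$ is bounded, which gives necessity in 1. In case 2, Theorem 3 gives $\liminf J(B)\ge1+(N-1)(1-\varepsilon)^3$ for every $\varepsilon$, while $J(B)\le N$. ∎

## V. Conclusion

For a fixed network with a shared seed and relaying within an iteration, the minimax error on normalized data passes from its non-cooperative value to its centralized value at $\log^2L$ bits per link and iteration. This holds for all horizons between $\sqrt L$ and $2^L$. The linear algorithm behind the upper bound also keeps the centralized guarantees under noise.

The constants have not been optimized, so the guaranteed savings appear only for long filters. A factor $\log N$ separates the two bounds on networks of bounded degree. The upper bounds do not cover regressors that react to the seed.

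## VI. Appendix

### A. Proof of Theorem 2

We run Algorithm 1 with $\lambda=1$, $\tau=N$, $\mu\le1$ and $h=\lceil3\log L\rceil+C_1$, where $C_1$ is a sufficiently large universal integer. Predictions are clipped to $[-1,1]$, and $r_k(i)=d_k(i)-\hat d_k(i)$. The error $e_k(i)$ remains unclipped. Since $|d_k(i)|\le1$,

$$|r_k(i)|\le2,\qquad r_k(i)e_k(i)\ge r_k(i)^2. \tag{13}$$

Let $\Delta_0=2^{-4L}$. *Rounding* a vector to a grid means moving each entry to one of its two neighboring grid points, independently and without bias.

*1) Messages.* Consider one packet of a block of level $j<h$. Let $y_k\in\mathbb R^p$ be the corresponding part of $S_bG_{k,b}$. Node $k$ adds $y_k$ to the packets of its children and obtains $a_k$. It takes the smallest step $\Delta_k=2^m\Delta_0$, with $m\ge0$ an integer, such that $\Delta_k\ge\|a_k\|/(N\sqrt p)$. It rounds $a_k$ to the grid $\Delta_k\mathbb Z$ and sends the result $\hat a_k$ to its parent. The rounded packet of the root is sent down unchanged.

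The integer vector $\hat a_k/\Delta_k$ has $\ell_1$ norm at most $p(N+1)$. There are at most $(2e(N+2))^p$ such vectors, so it takes $O(p\log N)$ bits.

To bound the exponent $m$, note that $\|y_k\|\le\sqrt{pL}\,2^{h+1}$ by (13), and that

$$\|\hat a_k\|\le(1+2/N)\|a_k\|+\sqrt p\,\Delta_0.$$

The depth is less than $N$, so $\|a_k\|\le e^2\sum_l(\|y_l\|+\sqrt p\,\Delta_0)$. Thus $m=O(L)$, which takes $O(\log L)$ bits.

For a block of level $h$, each node rounds $G_{k,b}$ to $\Delta_0\mathbb Z$, and the results are added exactly. Every partial sum takes $O(L^2)$ bits. At one bit per iteration, the upward and downward passes take $O(NL^2)$ iterations, which is at most $2^h$ by the choice of $C_1$.

If $p\ge h$, the total rate is therefore $O(hp\log N)$ bits per link, direction and iteration.

*2) Variance.* For $j<h$, condition on $\mathcal H_b$ and $S_b$. All rounding errors are centered and pairwise uncorrelated. For a given packet, let $Y=\sum_k\|y_k\|^2$, and let $\sigma^2$ be the largest variance of a single rounding error. Then $\mathbb E\|a_k\|^2\le NY+Np\sigma^2$. Each rounding at node $k$ has conditional variance at most

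$$\frac{\Delta_k^2}4\le\frac{\|a_k\|^2}{N^2p}+\frac{\Delta_0^2}4.$$

Hence $\sigma^2\le Y/(Np)+\sigma^2/N+\Delta_0^2/4$. Since $N\ge2$, each entry of the final packet has error variance at most

$$N\sigma^2\le2Y/p+N\Delta_0^2/2.$$

For every row $s$ of $S_b$, inequality (8) gives $\mathbb E[(s^\top u)^2Y\mid\mathcal H_b]\le3p\|u\|^2\sum_k\|G_{k,b}\|^2$. Rounding therefore adds at most

$$\frac{\|u\|^2}{p2^j}\Big(6\sum_k\|G_{k,b}\|^2+N\Delta_0^2\Big)$$

to the variance of $u^\top\widehat G_b$. At level $h$, that variance is at most $N\Delta_0^2\|u\|^2$. Thus (7) holds with $\kappa=6$ and $\delta^2=N\Delta_0^2$.

*3) Parameters.* For a large universal constant $C_2$, let

$$x=\max\Big\{\frac{C_2N\log N\log^2L}B,\ \frac1{16L^2}\Big\}.$$

If $x>N$, the theorem follows from $J(B)\le N$. Otherwise, take

$$\varepsilon=\min(1,\sqrt x),\quad K=x/\varepsilon,\quad p=\lceil48Nh/x\rceil,\quad \Lambda=1+2\varepsilon+K,\quad\mu=1/\Lambda.$$

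Then $p\ge h$, the rate is at most $B$, and Lemma 1 applies. From (10) and (13),

$$\mathbb E\sum_i\|r_i\|^2\le\Lambda+4N^2T^2\Delta_0^2\,\frac\Lambda K.$$

Since $K\ge1/(4L)$, we have $\Lambda/K\le13L$. The last term is then at most $52L^32^{-6L}\le1/(4L)$. Finally, $\Lambda\le(1+\frac32\sqrt x)^2$ in all cases, and $\Lambda=1+3/(4L)$ when $x=1/(16L^2)$. This proves the theorem. ∎

### B. Proof of Theorem 3

Set $h=\lfloor(\log L)/10\rfloor$ and $n=\lfloor L/2\rfloor$. By using zero regressors at later iterations, we may assume that $T=2^{5h}\le\sqrt L$. Time indices $s,t$ range over $0,\dots,T-1$, and scale indices $j$ over $3h,\dots,4h-1$. We take $L$ large. Constants in $O(\cdot)$ may depend on $N$ and $\varepsilon$.

*1) Preliminary results.* Let $Q$ be a centered Gaussian vector with covariance at most $\sigma^2I$, and let $\Pi$ be any random variable with at most $2^m$ values. Then

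$$\mathbb E\big\|\mathbb E[Q\mid\Pi]\big\|^2\le2\sigma^2m\ln2. \tag{14}$$

To see this, let an event $E$ have probability $P>0$, and put $q=\mathbb E[Q\mid E]$. Jensen's inequality gives

$$e^{\|q\|^2/\sigma^2}\le\mathbb E\big[e^{q^\top Q/\sigma^2}\mid E\big]\le P^{-1}e^{\|q\|^2/(2\sigma^2)}.$$

Thus $\|q\|^2\le2\sigma^2\ln(1/P)$. Averaging over the values of $\Pi$ gives (14).

Next, define the antisymmetric $T\times T$ Toeplitz matrix

$$A_{ts}=\frac{\operatorname{sign}(t-s)}h\sum_j2^{-j}\,1_{\{|t-s|\le2^j\}}.$$

It satisfies

$$\|A\|\le16/h. \tag{15}$$

Indeed, its norm is at most the supremum of the modulus of its symbol,

$$\sup_{0<\omega\le\pi}\frac2h\Big|\sum_j2^{-j}\sum_{m=1}^{2^j}\sin m\omega\Big|.$$

The $j$-th term has modulus at most $\min\{2^j\omega,\ \pi/(2^j\omega)\}$. The terms with $2^j\omega\le2$ sum to at most $4$, and the others to at most $\pi$.

*2) Hidden coefficients.* Choose a compactly supported $C^1$ density with mean zero, variance $1-\varepsilon$, and Fisher information at most $(1-\varepsilon)^{-2}$. A rescaled Gaussian with a wide smooth cutoff has these properties.

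The following construction is made independently for each node $k\ge2$. We omit the index $k$.

For $t\ge2^{4h}$, let the $\theta_{t,j}$ be independent samples from this density, divided by $\sqrt h$. Let $\phi_{t,j}\in\mathbb R^T$ equal $2^{-j}$ at positions $t-2^j,\dots,t-1$, and zero elsewhere. Define

$$c_t=\chi_t\sum_j\theta_{t,j}\phi_{t,j},\qquad\chi_t=1\Big\{\Big\|\sum_{s<t}c_sc_s^\top\Big\|\le1-\frac{2\varepsilon}3\Big\}.$$

For $t<2^{4h}$, put $c_t=0$. We always have $\|c_t\|^2=O(2^{-3h})$. Hence $\|\sum_tc_tc_t^\top\|\le1-\varepsilon/2$, and

$$\Sigma_t:=\Big(I-\sum_{s<t}c_sc_s^\top\Big)^{-1}\preceq\frac2\varepsilon I\qquad(0\le t\le T). \tag{16}$$

With probability $1-o(1)$, all $\chi_t$ equal $1$. To check this, form $\sum_tc_tc_t^\top$ without the factors $\chi_t$. For each $j$, the matrix with rows $\phi_{t,j}^\top$ is nonnegative with row and column sums at most $1$, so its norm is at most $1$. The mean of the sum is therefore at most $(1-\varepsilon)I$. By independence, its mean squared Frobenius deviation is $O(T2^{-6h})=O(2^{-h})$. Markov's inequality gives the claim.

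*3) Regressors.* Let $X$ be a $T\times n$ standard Gaussian matrix with rows $x_t^\top$, common to all nodes. For each node $k\ge2$, take independent standard Gaussian vectors $\eta_t,\nu_t\in\mathbb R^n$. Starting from $Q_0=X$, put $\gamma_t=(1-c_t^\top\Sigma_tc_t)^{1/2}>0$ and

$$z_t=Q_t^\top c_t+\gamma_t\eta_t,\qquad Q_{t+1}=Q_t-\gamma_t^{-1}\Sigma_tc_t\eta_t^\top,\qquad y_t=\sqrt{1-\varepsilon}\,z_t+\sqrt\varepsilon\,\nu_t. \tag{17}$$

Given all the $\theta$'s, these variables are jointly Gaussian and i.i.d. across their $n$ coordinates. They have two further properties.

**(P1)** Given the $\theta$'s, each column of $Q_t$ has covariance $\Sigma_t$. The vectors $z_0,\dots,z_{t-1}$ are independent standard Gaussian vectors, independent of $Q_t$.

This follows by induction. Coordinatewise, $z_t$ has variance $c_t^\top\Sigma_tc_t+\gamma_t^2=1$. Its covariance with $Q_{t+1}$ is $\Sigma_tc_t-\Sigma_tc_t=0$. The Sherman–Morrison formula gives $\Sigma_t+\gamma_t^{-2}\Sigma_tc_tc_t^\top\Sigma_t=\Sigma_{t+1}$.

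**(P2)** Given the $\theta$'s, $z_t$ equals $X^\top c_t$ plus a linear function of $\eta_0,\dots,\eta_t$. It involves only the rows $s<t$ of $X$. The rows $s\ge t$ of $Q_{t+1}$ equal those of $X$.

This holds because $c_t$ and $\Sigma_tc_t$ are supported on positions below $t$.

*4) Normalized data.* Let $\varsigma_t$ be independent uniform signs. Set $\bar w=X^\top\mathbf 1/\sqrt{nT}$ and

$$\bar u_{1,t}=\frac{\varsigma_tx_t}{\sqrt n},\quad\bar d_1(t)=\frac{\varsigma_t}{\sqrt T},\qquad
\bar u_{k,t}=\frac{y_{k,t}}{\sqrt n},\quad\bar d_k(t)=\sqrt{\frac{1-\varepsilon}T}\,\mathbf 1^\top c_{k,t}\quad(k\ge2).$$

Given the $\theta$'s and the signs, each inner product between these vectors is an average of $n$ independent products of standard Gaussians. Its variance is at most $2/n$. By (P1) and (P2):

- $\bar u_{k,t}^\top\bar w$ has mean $\bar d_k(t)$;
- $\|\bar w\|^2$ and $\|\bar u_{k,t}\|^2$ have mean $1$;
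- for $k\ne l$, $\bar u_{k,t}^\top\bar u_{l,t}$ has mean $O(2^{-3h})$.

To make (1) hold without noise, add one coordinate for each pair $(k,t)$. This is possible since $n+NT\le L$. In that coordinate, give $\bar u_{k,t}$ the value $1/h$, all other regressors the value $0$, and $\bar w$ the value $h(\bar d_k(t)-\bar u_{k,t}^\top\bar w)$. Multiply the extended vectors by $\rho=(1+2/h)^{-1}$ to obtain $u_{k,t}$ and $w^o$. Then

$$d_k(t)=u_{k,t}^\top w^o=\rho^2\bar d_k(t).$$

The added part of $\bar w$ has mean squared norm $O(h^2/T)$, so its norm is at most $1/h$ except with probability $O(h^4/T)$. By Chebyshev's inequality and a union bound, $\bar w$ and all the matrices $\bar U_t$ have norm at most $1+1/h$ before extension, except with probability $O(h^2/T)$. The data are thus normalized with probability $1-O(h^4/T)$.

All reference signals lie in a fixed interval of length $O(\sqrt{h/T})$. Clipping the predictions to it cannot increase the error, and makes the cumulative error $O(h)$ on all data. Data that are not normalized then contribute $o(1)$. It therefore suffices to bound the mean error under this distribution.

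By (P2), no data before iteration $t$ involve $x_t$ or $\varsigma_t$. As $x_t$ is symmetric, $\varsigma_t$ is independent of everything node 1 knows when it predicts. Its expected cumulative error is at least $\rho^4=1-o(1)$.

*5) One prediction at a node $k\ge2$.* Fix $t\ge2^{4h}$. Write the clipped prediction as $\rho^2\sqrt{(1-\varepsilon)/T}\,f_t$, and put $\mathcal E_t=f_t-\mathbf 1^\top c_t$. The variable $f_t$ is a bounded function of $y_t$ and of information that does not involve $\theta_t$, $\eta_t$ or $\nu_t$.

Let $\partial=h^{-1}\sum_j\partial/\partial\theta_{t,j}$ and $a_t=h^{-1}\sum_j\phi_{t,j}$. The quantities $\chi_t$, $Q_t$ and $\Sigma_t$ do not depend on $\theta_t$. On the event $\chi_t=1$, equation (17) gives

$$\partial(\mathbf 1^\top c_t)=1,\qquad\partial z_t=Q_t^\top a_t-\gamma_t^{-1}(a_t^\top\Sigma_tc_t)\,\eta_t=Q_{t+1}^\top a_t.$$

Put $\zeta=\sqrt{(1-\varepsilon)/\varepsilon}$. Averaging over $\nu_t$ and differentiating the Gaussian density of $y_t$, we get on this event

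$$\partial\,\mathbb E_{\nu_t}\mathcal E_t=\zeta\,\mathbb E_{\nu_t}\big[\mathcal E_t\,\nu_t^\top Q_{t+1}^\top a_t\big]-1.$$

Let $\pi$ be the density of $\theta_t$, and let $\psi_t=-\partial\ln\pi(\theta_t)$. By the choice of the density, $\mathbb E\psi_t^2\le(1-\varepsilon)^{-2}$. Integration by parts in $\theta_t$ yields

$$\mathbb E\big[\chi_t\,\mathcal E_t\,(\zeta\,\nu_t^\top Q_{t+1}^\top a_t-\psi_t)\big]=\mathbb E\chi_t. \tag{18}$$

Let $\mathcal G_t$ be generated by the seed and by the following variables of this node: all its $\theta$'s, the vectors $z_0,\dots,z_t$ and $\nu_0,\dots,\nu_{t-1}$, and the bits received before iteration $t$. Then $\chi_t\mathcal E_t$ is a function of $\mathcal G_t$ and $\nu_t$, and $\nu_t$ is independent of $(\mathcal G_t,Q_{t+1})$. We may therefore replace $Q_{t+1}$ in (18) by

$$\widehat Q_t=\mathbb E[Q_{t+1}\mid\mathcal G_t].$$

The Cauchy–Schwarz inequality now gives

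$$\mathbb E\,\mathcal E_t^2\ge\frac{(\mathbb E\chi_t)^2}{(1-\varepsilon)^{-2}+F_t/\varepsilon},\qquad F_t=\mathbb E\|\widehat Q_t^\top a_t\|^2. \tag{19}$$

*6) Summing over time.* For $s\ge t$, row $s$ of $Q_{t+1}$ is $x_s^\top$, which is independent of $\mathcal G_t$ by (P2). These rows of $\widehat Q_t$ are zero. At positions $s<t$, the vector $a_t$ agrees with row $t$ of $A$. Writing that row as $A_t^\top$, we have

$$\widehat Q_t^\top a_t=\widehat Q_t^\top A_t.$$

This use of causality lets us apply (15), which supplies the factor $h^{-2}$.

The matrix $Q_T-Q_{t+1}$ is linear in the vectors $\eta_s$ with $s>t$, with $\mathcal G_t$-measurable coefficients. These vectors are independent of $\mathcal G_t$, so $\widehat Q_t=\mathbb E[Q_T\mid\mathcal G_t]$.

Let $\mathcal K$ be generated by the seed and by all the $\theta$'s, $z$'s and $\nu$'s of this node. Let $\Pi$ be the string of at most $R_kT$ bits that the node receives, and put $\widehat Q=\mathbb E[Q_T\mid\mathcal K,\Pi]$. By (P1) and (16), $Q_T$ given $\mathcal K$ is centered Gaussian with covariance at most $(2/\varepsilon)I$. Applying (14) conditionally on $\mathcal K$ gives

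$$\mathbb E\|\widehat Q\|_F^2\le3R_kT/\varepsilon.$$

Every $\mathcal G_t$ is contained in the $\sigma$-field generated by $\mathcal K$ and $\Pi$. Jensen's inequality and (15) therefore give

$$\sum_{t\ge2^{4h}}F_t\le\sum_t\mathbb E\|\widehat Q^\top A_t\|^2=\mathbb E\|A\widehat Q\|_F^2\le\frac{768\,R_kT}{\varepsilon h^2}. \tag{20}$$

There are $(1-o(1))T\ge T/2$ indices $t\ge2^{4h}$, and $\mathbb E\chi_t=1-o(1)$ uniformly in $t$. By (19), (20) and convexity, the expected cumulative error of node $k$ is at least

$$\rho^4\,\frac{1-\varepsilon}T\sum_{t\ge2^{4h}}\mathbb E\,\mathcal E_t^2\ \ge\ (1-o(1))\,\frac{(1-\varepsilon)^3}{1+1536\,R_k/(\varepsilon^2h^2)}.$$

Since $h\ge(\log L)/20$ for large $L$, adding the contributions of all nodes proves the theorem. ∎
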